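# How Much Feedback Can Hide from the Diagnostics? Counterfactual Estimation with Treatment Reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed effects counterfactual (FEct) estimator assumes that treatment does not respond to past outcomes, and researchers rely on placebo, pretrend, and carryover tests to check its assumptions. This paper determines how much bias such feedback can cause while escaping every test of this kind. With $T$ periods and noise level $\sigma$, the answer is of order $\sigma/\sqrt T$ under staggered adoption, of order $\sigma L/T^{3/2}$ when treatment spells last about $L$ periods, and zero when the panel ends with everyone untreated. The lower bounds come from feedback rules whose data have exactly the distribution of a randomized experiment with no effect. The upper bounds come from one carryover-type statistic, which estimates the feedback bias. Subtracting it from FEct attains the minimax rate $(NT)^{-1/2}+LT^{-3/2}$ with $N$ units, without a model for the feedback rule or the treatment effects. The correction extends to autoregressive errors. With independent errors and stationary assignment, it costs no precision asymptotically.

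## 1. Introduction

The fixed effects counterfactual (FEct) estimator fits unit and time effects to the untreated cells of a panel and uses the fit to impute the missing untreated outcomes (Liu, Wang, and Xu 2024; Borusyak, Jaravel, and Spiess 2024). It leaves treatment effects unrestricted and lets the treatment switch on and off. However, it requires strict exogeneity, which excludes *feedback* from past outcomes to current treatment (Imai and Kim 2019). Policies are often adopted after bad years and dropped after good ones, so this requirement is a serious one.

Liu, Wang, and Xu (henceforth LWX) pair FEct with a placebo test, a test for no pretrend, and a test for no carryover effects. They expect the placebo test to pick up feedback in large samples. Yet the tests use only untreated outcomes, and the feedback rule decides which outcomes are untreated. A rule might bias the estimator while leaving every residual average at zero. How large can that bias be?

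In this paper, we show that the answer depends on treatment reversal. Under staggered adoption, the hidden bias is of order $\sigma/\sqrt T$, however many units are observed. When spells last about $L$ periods, it is of order $\sigma L/T^{3/2}$. This is the error in an estimated unit effect, $\sigma/\sqrt T$, times the share of treated cells whose spell is unfinished when the panel ends. If the panel ends with everyone untreated, no bias can hide.

Moreover, the bias that does not hide can be measured, and the statistic that measures it is a form of the carryover test. With serially uncorrelated errors it is

$$\Delta=\frac{1}{L|\mathcal M|}\sum_{\text{untreated }(i,t)}x_{i,t-1}R_{it}.$$

Here $R_{it}$ is the FEct residual and $|\mathcal M|$ is the number of treated cells. The stock $x_{it}$ grows while unit $i$ is treated and decays after it exits.

This paper makes two main contributions. The first is a sharp account of what residual diagnostics certify about feedback. The second is an estimator, FEct minus $\Delta$, that is minimax rate-optimal when assignment may depend on the unit effects and on the entire outcome history of all units. To our knowledge, neither the rate nor an estimator attaining it was known.

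The paper builds on work on panels with feedback, surveyed by Bonhomme (2026). Chamberlain (2022) shows that average effects can be unidentified in short panels. Chernozhukov et al. (2013) and Lee (2026) derive bounds, and Marx, Tamer, and Tang (2024) study what dynamic panel methods identify under heterogeneous effects. The bounds of Chernozhukov et al. can shrink exponentially in $T$ under time homogeneity; unrestricted time effects are what make our rates polynomial. Chabé-Ferret (2015), Ghanem, Sant'Anna, and Wüthrich (2026), and Bonhomme (2026) analyze the feedback bias of difference-in-differences, and the last two warn against trusting pretrend checks. We quantify that warning and prove a converse under reversal.

Existing long-panel remedies restrict the assignment process. Corrections of the Nickell (1981) bias rely on its stability over time (Dhaene and Jochmans 2015). Arkhangelsky and Hirshberg (2023) and Zhang (2026) study selection on latent traits and lagged outcomes under block or staggered adoption. Closest in aim, Wang and Xu (2026) allow interactive fixed effects and let assignment depend on a fixed number of recent outcomes. They handle reversal by converting the panel into staggered episodes. We have only additive effects, but we leave the memory of the feedback unrestricted and use reversal as the source of information.

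Several of our tools are borrowed. Differencing against future observations goes back to Arellano and Bover (1995), and recursive demeaning to So and Shin (1999). Correcting least squares with weights that depend only on the past is the idea of Deshpande et al. (2018). Our weight recursion is a least mean squares update (Widrow and Hoff 1960), and its stability proof follows the excitation argument of Guo (1994). The lower bound iterates a standard device from missing data theory, taking a minimum of densities (see Ma et al. 2024).

The approach has limitations. It does not cover time-varying confounders, covariates, or carryover of unknown duration. Serial correlation must be autoregressive of known maximal order. The lower bounds are proved with independent errors, and they match the upper bounds only up to constants. We report no simulations.

## 2. Counterfactual Estimators under Feedback

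We first set out the framework and then introduce the corrected estimator. All proofs are in the Supporting Information.

### 2.1. The Framework

**Setup.** We observe $N$ units in periods $1,\dots,T$, and in $p\ge0$ initial periods $1-p,\dots,0$ in which nobody is treated. The treatment matrix is $\mathbf D=(D_{it})$, the treated cells are $\mathcal M$, and the untreated cells are $\mathcal O$. The outcome is $Y_{it}=Y_{it}(0)+D_{it}\delta_{it}$, with $\delta_{it}$ unrestricted. A subscript $t$ alone denotes the vector of all $N$ units.

**Assumption 1** (*Functional form*). $Y_{it}(0)=\alpha_i+\xi_t+\varepsilon_{it}$, where $\varepsilon_t=\sum_{j=1}^p\phi^0_j\varepsilon_{t-j}+\eta_t$ for $t\ge1$. The polynomial $1-\sum_j\phi^0_jz^j$ has no zero with $|z|\le1$, and $\mathbb E\|\varepsilon_t\|^2\le N\sigma^2$ for $t\le0$.

**Estimand.** The target is the average treatment effect on the treated, $\tau=|\mathcal M|^{-1}\sum_{\mathcal M}\delta_{it}$.

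**Assumption 2** (*Sequential exogeneity*). There is a filtration $(\mathcal F_t)_{t\ge0}$ such that $\mathcal F_t$ determines the errors up to period $t$ and the treatments up to period $t+1$, and

$$\mathbb E[\eta_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\eta_t\eta_t'\mid\mathcal F_{t-1}]\preceq\sigma^2I .$$

Treatment may therefore depend on the fixed effects and on everything that has happened to any unit. It may not anticipate new shocks.

Call a cell *usable*, and write $S_{it}=1$, if $D_{i,t-p}=\dots=D_{it}=0$. When $p=0$, usable means untreated.

**Assumption 3** (*Recurrence*). There are $\kappa\in(0,1)$ and an integer $L\le T$ such that, for all $i\ne j$ and $0\le t\le T-L$,

$$\sum_{s=t+1}^{t+L}\Pr(S_{is}=S_{js}=1\mid\mathcal F_t)\ge\kappa L .$$

Thus $L$ is the time scale on which units return to the control condition. Staggered adoption is the case $L=T$, provided a share $\kappa$ of the periods precede all adoptions.

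Let $n_t=\sum_iS_{it}$ and $\Pi_t=\operatorname{diag}(S_t)-S_tS_t'/n_t$, with $\Pi_t=0$ if $n_t=0$. This orthogonal projection demeans the usable entries of a vector and sets the others to zero. Let $H=\sum_{t=1}^T\Pi_t$ and $Q=I-\mathbf 1\mathbf 1'/N$. We state results on the event

$$\mathcal E=\{\min_t n_t\ge\kappa N,\quad |\mathcal M|\ge\kappa NT,\quad H\succeq\kappa TQ\},$$

which can be checked from $\mathbf D$. Its last condition says that the usable cells connect the units well. It holds whenever every unit is usable in a share $\kappa$ of the periods. In finite-sample bounds, the positive constants $c$ and $C$ depend only on $\kappa$, $p$, and $\phi^0$.

### 2.2. A Corrected Estimator

For an array $Z$, the unit effects from a two-way fit on the usable cells are $\hat\alpha(Z)=H^+\sum_t\Pi_tZ_t$. For weights with $\mathbf 1'w_t=0$, define

$$\Lambda_w(Z)=\sum_{t=1}^Tw_t'\{Z_t-\hat\alpha(Z)\}.$$

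On $\mathcal E$, this vanishes on every *additive* array, that is, every sum of a unit effect and a time effect.

**Estimation strategy.** LWX show that FEct is a weighting estimator. Its weight on a cell depends on later treatments, and under feedback these depend on the cell's error. We instead build weights that use no later information. Fix a candidate $\phi$ and a rate $\gamma$, by default $\gamma=1/L$.

**Step 1.** Form $Y^\phi_t=Y_t-X_t\phi$, where $X_t=(Y_{t-1},\dots,Y_{t-p})$. Solve $\Psi_t=1+\sum_j\phi_j\Psi_{t+j}$ backward from $t=T$, with $\Psi_t=0$ for $t>T$.

**Step 2.** Let $b_t=\mathbf 1-(N/n_t)S_t$. Starting from $x_0=0$, set

$$w_t=\Psi_tb_t-\gamma\Pi_tx_{t-1},\qquad x_t=x_{t-1}+w_t. \tag{1}$$

**Step 3.** Report $\tilde\tau(\phi)=\Lambda_w(Y^\phi)/|\mathcal M|$.

The vector $b_t$ compares unusable with usable cells within period $t$, which removes the time effect. The stock $x_{it}$ is the total weight unit $i$ has received so far, and its unit effect cancels if that stock returns to zero. The second term in (1) runs the stock down whenever the unit is usable. Estimated unit effects are needed only for the final stock $x_T$, which is of order $L$ per unit.

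When $p=0$, we have $\Psi_t=1$, and $\gamma=0$ gives the FEct estimator $\hat\tau$. The untreated FEct residuals $R_{it}$ sum to zero in each period, so for general $\gamma$,

$$\tilde\tau=\hat\tau-\Delta,\qquad \Delta=\frac{\gamma}{|\mathcal M|}\sum_{(i,t)\in\mathcal O}x_{i,t-1}R_{it}. \tag{2}$$

**Proposition 1** (*Error under arbitrary feedback*). Under Assumptions 1–3, for $1/T\le\gamma\le1/L$,

$$\mathbb E\big[|\tilde\tau(\phi^0)-\tau|\,1_{\mathcal E}\big]\le C\sigma\Big(\frac1{\sqrt{NT}}+\frac1{\gamma T^{3/2}}\Big).$$

With $\gamma=1/L$, the bound is $C\sigma r$, where $r=(NT)^{-1/2}+LT^{-3/2}$.

When $p\ge1$, we estimate $\phi^0$ by the same device. Starting from $A_0=X_1$, form the instruments

$$V_t=\Pi_t(X_t-A_{t-1}),\qquad A_t=A_{t-1}+\gamma V_t,$$

and let $\hat\phi$ solve the $p$ linear equations $\Lambda_V(Y^\phi)=0$.

**Proposition 2** (*Unknown serial correlation*). Let Assumptions 1–3 hold with $\kappa,p,\phi^0,\sigma$ fixed, $\gamma=1/L$, $L/T\to0$, and $\Pr(\mathcal E)\to1$. Suppose that $\sum_tV_t'V_t\succeq cNT\,I$ with probability tending to one, for some $c>0$. Then

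$$\hat\phi-\phi^0=O_P(r),\qquad\tilde\tau(\hat\phi)-\tau=O_P(r).$$

The rank condition holds automatically if $N\to\infty$ and $\eta_t\mid\mathcal F_{t-1}\sim\mathcal N(0,\sigma^2I)$.

Neither result requires stationary assignment. When assignment is stationary, the correction costs no precision. Let $w^*$ be the FEct weights, so that $\hat\tau=\sum_tw_t^{*\prime}Y_t/|\mathcal M|$, and write $\|w\|^2=\sum_t\|w_t\|^2$. Let $\rho_k$ be the largest correlation between a function of $D_t$ and a function of $D_{t+k}$.

**Proposition 3** (*Normality and efficiency*). Let Assumptions 1–3 hold with $p=0$, $\kappa$ and $L$ fixed, and $\Pr(\mathcal E)\to1$. Let $(D_t)$ be stationary, with $\sum_k\rho_k$ uniformly bounded. Let $\varepsilon_t$ be independent of $\mathcal F_{t-1}$, with i.i.d. entries from a fixed law with variance $\sigma^2$ and a finite fourth moment. If $\gamma\to0$ and $N=o(\gamma^2T^2)$, then

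$$\frac{\tilde\tau-\tau}{\sigma\|w\|/|\mathcal M|}\overset d\to\mathcal N(0,1),\qquad\frac{\|w\|}{\|w^*\|}\overset p\to1 .$$

The standard error is thus the one FEct would have under strict exogeneity, where FEct is the best linear unbiased estimator (Borusyak, Jaravel, and Spiess 2024).

**Remark 1: Carryover effects.** Real carryover also moves $\Delta$. If it may last a known number of periods, those cells should be recoded as treated. The results then apply to the recoded matrix, and $|\mathcal M|\tau$ is the total effect, carryover included.

## 3. Diagnostics

We now ask what can be concluded when the diagnostics find nothing. On $\mathcal E$, write $\operatorname{Bias}=\mathbb E[\hat\tau-\tau\mid\mathbf D]$ for the conditional bias of FEct.

### 3.1. What the Diagnostics Certify

Call feedback *hidden* if, on $\mathcal E$,

$$\mathbb E[R_{it}\mid\mathbf D]=0\quad\text{for every }(i,t)\in\mathcal O .$$

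Equivalently, $\mathbb E[\varepsilon\mid\mathbf D]$ is additive on $\mathcal O$. Every well-defined FEct prediction error for a held-out untreated cell then has conditional mean zero too. Hidden feedback therefore leaves all three LWX statistics centered at zero, for every window length and every subgroup defined by treatment paths.

**Proposition 4** (*Upper bound on hidden bias*). Let Assumptions 1–2 hold, and let feedback be hidden.

(a) Under Assumption 3, $\mathbb E[|\operatorname{Bias}|1_{\mathcal E}]\le C\sigma\{(NT)^{-1/2}+LT^{-3/2}\}$.

(b) If nobody is treated in the last $p+1$ periods, $\mathbb E[|\operatorname{Bias}|1_{\mathcal E}]\le C\sigma/\sqrt N$.

These statements concern ordinary FEct and require no knowledge of $\phi^0$. They are informative because, with serially correlated errors, feedback that is not hidden can cause a bias that does not shrink with $T$.

The proof of (a) uses only one of the restrictions in the definition, namely that $\hat\tau-\tilde\tau(\phi^0)$ is centered at zero. This contrast is a weighted sum of untreated residuals, and it equals $\Delta$ when $p=0$. The three LWX tests pool residuals with other weights, and we do not claim that they suffice without it.

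### 3.2. What No Diagnostic Can See

The converse holds against every statistical procedure. In this subsection, $(D_1,\dots,D_T)$ denotes the treatment path of one unit, and $m=\mathbb E\sum_tD_t>0$. A *lock-in date* is a random variable $G\in\{1,\dots,T,\infty\}$ such that $D_t=1$ for all $t\ge G$. It need not be observed.

**Proposition 5** (*Feedback that mimics a randomized experiment*). Take any joint law of a treatment path and a lock-in date. Let $h_t\ge0$ satisfy $\sum_th_t\le1/2$ and

$$\Pr(G=t\mid D_1,\dots,D_{t-1},\,G\ge t)\ge h_t$$

for every history with positive probability. Put

$$B=\frac{\sigma}{3m\sqrt T}\sum_{t=1}^Th_t\,(T-t+1).$$

For each $\theta\in[-1,1]$, there is a model with i.i.d. units and i.i.d. $\mathcal N(0,\sigma^2)$ errors that satisfies Assumptions 1–2 and has the following properties.

(a) Treatment paths have the given law.

(b) The observed outcomes are independent of the treatment paths. They have mean zero, and their law does not depend on $\theta$.

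(c) $\tau\overset p\to\theta B$ as $N\to\infty$.

By (a) and (b), the data are those of a randomized experiment in which the treatment does nothing. By (c), the true effect can be anywhere in $[-B,B]$.

In the construction, units whose past outcomes misrepresent their unit effect in one direction are more likely to stay treated until the end. The remaining units then drift as their luck wears off, and the time effects offset that drift exactly. A locked-in unit would reveal the discrepancy if it returned to the control condition.

## 4. Examples

We apply the results to three designs. In the first two, $T$ is even, nobody is treated in the first $T/2$ periods, and treatment paths are i.i.d. across units.

**Staggered adoption.** Let the adoption date have any law for which a unit never adopts with probability at least $2\kappa$, and $m\ge2\kappa T$. Take $L=T$, let $G$ be the adoption date, and set $h_t=\Pr(G=t)/2$. Proposition 5 gives

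$$B=\frac{\sigma}{6\sqrt T},$$

whatever the distribution of adoption dates.

**Repeated switching.** In each period of the second half, a unit redraws its status by a fair coin with probability $1/\ell$, and otherwise keeps it. Here $\ell\ge1$ is an integer, $L=4(\ell+p)\le T$, and $\kappa=2^{-2p-5}$. Let $G$ be the date of the last redraw if it falls in the last $\ell$ periods and yields treatment, and let $G=\infty$ otherwise.

For each of those $\ell$ dates, the event $G=t$ is independent of the earlier path. Its probability is $(2\ell)^{-1}(1-1/\ell)^{T-t}\ge1/(6\ell)$. We may therefore take $h_t=1/(6\ell)$ at those dates and $h_t=0$ elsewhere. Since $m\le T/4$,

$$B\ge\frac{\sigma\ell}{9\,T^{3/2}} .$$

**Proposition 6** (*Sharpness*). In either design, consider all models with that law of $\mathbf D$ that satisfy Assumptions 1–3 with a given $p$ and $\phi^0=0$.

(a) Taking the supremum over those models in which feedback is hidden,

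$$\frac{c\,\sigma L}{T^{3/2}}\le\limsup_{N\to\infty}\ \sup\ \mathbb E[|\operatorname{Bias}|1_{\mathcal E}]\le\frac{C\sigma L}{T^{3/2}} .$$

(b) Let $N/\log T\to\infty$. Then $\tilde\tau(\phi^0)-\tau=O_P(\sigma r)$ uniformly over the class. Conversely, for all large $N$ and every estimator, some model in the class makes its error at least $c\sigma r$ with probability at least $c$.

**Feedback at exit.** The last example shows why the cells after exit matter. Let the errors be Gaussian AR(1) with coefficient $\phi\in(0,1)$ and innovation variance $\sigma^2$, and let the treatment have no effect. A random half of the units are treated in period $t_0$. Each stays treated for one more period if $\eta_{it_0}<0$, and there is no further treatment. Put $\mu=\sigma\sqrt{2/\pi}$.

The mean error $j$ periods after exit is $\phi^j\mu$ after a short spell and $-\phi^{j+1}\mu$ after a long one. The average, $\phi^j(1-\phi)\mu/2$, looks like a decaying carryover effect.

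Suppose the researcher responds by dropping all post-exit cells from the fit. Every retained untreated cell has $\mathbb E[\varepsilon_{it}\mid\mathbf D]=0$, so all placebo and pretrend statistics are centered at zero. Yet the bias converges to the mean error of the treated cells,

$$\frac{\phi\,\mathbb E[\eta_{it_0}1\{\eta_{it_0}<0\}]}{3/2}=-\frac{\phi\mu}{3},$$

for every $T$. Recoding those cells as treated instead gives an unbiased estimate of the total effect, because onset was randomized. LWX mention both responses to a failed carryover test, and under feedback they are not interchangeable.

## 5. Conclusion

Whether residual diagnostics protect FEct against feedback depends on whether treated units return to the control condition. Table 1 summarizes the results.

*Table 1. Order of the largest hidden bias as $N\to\infty$*

| Treatment structure | Hidden bias |
|---|---|
| Staggered adoption | $\sigma T^{-1/2}$ |
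| Spells of about $L$ periods | $\sigma LT^{-3/2}$ |
| Last $p+1$ periods untreated | $0$ |

They suggest the following practice when feedback is a concern.

- Check how many treated cells belong to spells still running at the end of the panel.
- Under staggered adoption, allow for a bias of order $\sigma/\sqrt T$ even when pretrends are flat.
- With reversal, report $\tilde\tau$ beside FEct. Their difference estimates the feedback bias.
- If the carryover test fails, consider recoding post-exit cells as treated before dropping them.

Whether a similar result holds with interactive fixed effects remains open.

## References

Arellano, M., and O. Bover. 1995. "Another Look at the Instrumental Variable Estimation of Error-Components Models." *Journal of Econometrics* 68.

Arkhangelsky, D., and D. Hirshberg. 2023. "Large-Sample Properties of the Synthetic Control Method under Selection on Unobservables." Preprint.

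Bonhomme, S. 2026. "Back to Feedback: Dynamics and Heterogeneity in Panel Data." arXiv:2512.17576.

Borusyak, K., X. Jaravel, and J. Spiess. 2024. "Revisiting Event-Study Designs: Robust and Efficient Estimation." *Review of Economic Studies* 91.

Chabé-Ferret, S. 2015. "Analysis of the Bias of Matching and Difference-in-Difference under Alternative Earnings and Selection Processes." *Journal of Econometrics* 185.

Chamberlain, G. 2022. "Feedback in Panel Data Models." *Journal of Econometrics* 226.

Chernozhukov, V., I. Fernández-Val, J. Hahn, and W. Newey. 2013. "Average and Quantile Effects in Nonseparable Panel Models." *Econometrica* 81.

Deshpande, Y., L. Mackey, V. Syrgkanis, and M. Taddy. 2018. "Accurate Inference for Adaptive Linear Models." *Proceedings of ICML*.

Dhaene, G., and K. Jochmans. 2015. "Split-Panel Jackknife Estimation of Fixed-Effect Models." *Review of Economic Studies* 82.

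Ghanem, D., P. Sant'Anna, and K. Wüthrich. 2026. "Selection and Parallel Trends." arXiv:2203.09001.

Guo, L. 1994. "Stability of Recursive Stochastic Tracking Algorithms." *SIAM Journal on Control and Optimization* 32.

Hall, P., and C. Heyde. 1980. *Martingale Limit Theory and Its Application*. Academic Press.

Imai, K., and I. S. Kim. 2019. "When Should We Use Unit Fixed Effects Regression Models for Causal Inference with Longitudinal Data?" *American Journal of Political Science* 63.

Lee, W. 2026. "Identification and Estimation of Dynamic Random Coefficient Models." Preprint.

Liu, L., Y. Wang, and Y. Xu. 2024. "A Practical Guide to Counterfactual Estimators for Causal Inference with Time-Series Cross-Sectional Data." *American Journal of Political Science* 68. arXiv:2107.00856.

Ma, T., K. Verchand, T. Berrett, T. Wang, and R. Samworth. 2024. "Estimation beyond Missing (Completely) at Random." Preprint.

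Marx, P., E. Tamer, and X. Tang. 2024. "Heterogeneous Treatment Effects via Dynamic Panel Data Methods." arXiv:2410.19060.

Nickell, S. 1981. "Biases in Dynamic Models with Fixed Effects." *Econometrica* 49.

So, B. S., and D. W. Shin. 1999. "Recursive Mean Adjustment in Time-Series Inferences." *Statistics & Probability Letters* 43.

Wang, Y., and Y. Xu. 2026. "Design-Robust Estimators for Causal Panel Analysis." arXiv:2612.19704.

Widrow, B., and M. Hoff. 1960. "Adaptive Switching Circuits." *IRE WESCON Convention Record*.

Zhang, W. 2026. "Causal Inference under Dynamic Selection and Latent Heterogeneity." arXiv:2609.17170.

---

# Supporting Information

## A. Proofs

Write $\|v\|_E=(\mathbb E\|v\|^2)^{1/2}$. We redefine $b_t=0$ whenever $n_t<\kappa N$. This changes nothing on $\mathcal E$, keeps $b_t$ measurable with respect to $\mathcal F_{t-1}$, and ensures $\|b_t\|^2\le N/\kappa$. Note that $\mathbf 1'b_t=0$ and $\Pi_t\mathbf 1=0$.

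Let $\psi_k(\phi)$ be the Taylor coefficients of $1/(1-\sum_j\phi_jz^j)$, so that $\Psi_t=\sum_{k=0}^{T-t}\psi_k(\phi)$. By Cauchy's estimate, there is $\varrho<1$ with $|\psi_k(\phi)|\le C\varrho^k$ on a neighborhood $\mathcal U$ of $\phi^0$. In particular, $|\Psi_t|\le C$ on $\mathcal U$, and $\|\varepsilon_t\|_E\le C\sigma\sqrt N$.

### A.1. Error Bounds for the Corrected Estimator

Let $\Phi_{t,s}=(I-\gamma\Pi_t)\cdots(I-\gamma\Pi_{s+1})$, with $\Phi_{t,t}=I$. For $\gamma\le1$, its norm is at most one.

**Lemma 1.** Let Assumption 3 hold and $0<\gamma\le1/L$.

(a) If $z$ is $\mathcal F_t$-measurable, $\mathbf 1'z=0$, and $t\le T-L$, then $\|\Phi_{t+L,t}z\|_E\le(1-\kappa\gamma L/8)\|z\|_E$.

(b) If $v_t=(I-\gamma\Pi_t)v_{t-1}+g_t$ is adapted, $\mathbf 1'v_t=0$, and $\|g_t\|_E\le K$, then $\|v_t\|_E\le\|v_0\|_E+9K/(\kappa\gamma)$.

*Proof.* (a) Sums over $s$ run from $t+1$ to $t+L$. Put $z_s=\Phi_{s,t}z$ and $W=\sum_s\|\Pi_sz_{s-1}\|^2$. Because each $\Pi_s$ is a projection,

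$$\|z\|^2-\|z_{t+L}\|^2=\gamma(2-\gamma)W\ge\gamma W .$$

By Cauchy–Schwarz, $\|z_{s-1}-z\|\le\gamma\sqrt{LW}$. Hence $\sum_s\|\Pi_sz\|^2\le2W+2\gamma^2L^2W\le4W$. Also,

$$\|\Pi_sz\|^2\ge\frac1{2N}\sum_{i,j}S_{is}S_{js}(z_i-z_j)^2,\qquad\sum_{i,j}(z_i-z_j)^2=2N\|z\|^2 .$$

Assumption 3 now gives $\mathbb E[4W\mid\mathcal F_t]\ge\kappa L\|z\|^2$. Thus $\mathbb E\|z_{t+L}\|^2\le(1-\kappa\gamma L/4)\mathbb E\|z\|^2$, and we take square roots.

(b) By (a), $\|v_{t+L}\|_E\le(1-\kappa\gamma L/8)\|v_t\|_E+LK$. At multiples of $L$, therefore, $\|v_t\|_E\le\|v_0\|_E+8K/(\kappa\gamma)$. An incomplete block adds at most $LK\le K/\gamma$. ∎

**Lemma 2.** Let $\gamma\ge1/T$. Let $w_t$ be $\mathcal F_{t-1}$-measurable, with $\|w_t\|_E\le K\sqrt N$ and $\|\sum_tw_t\|_E\le K\sqrt N/\gamma$. Then, for $1\le j\le p$,

$$\mathbb E[|\Lambda_w(\eta)|1_{\mathcal E}]\le CK\sigma\Big(\sqrt{NT}+\frac N{\gamma\sqrt T}\Big),\qquad\mathbb E[|\Lambda_w(\varepsilon_{\cdot-j})|1_{\mathcal E}]\le CK\sigma NT .$$

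*Proof.* On $\mathcal E$,

$$|\Lambda_w(Z)|\le\Big|\sum_tw_t'Z_t\Big|+\frac1{\kappa T}\Big\|\sum_tw_t\Big\|\,\Big\|\sum_t\Pi_tZ_t\Big\| .$$

For $Z=\eta$, the sums $\sum_tw_t'\eta_t$ and $\sum_t\Pi_t\eta_t$ are martingales. Their second moments are at most $K^2\sigma^2NT$ and $\sigma^2NT$. For $Z_t=\varepsilon_{t-j}$, the triangle inequality gives $\mathbb E|\sum_tw_t'Z_t|\le CK\sigma NT$ and $\|\sum_t\Pi_tZ_t\|_E\le C\sigma T\sqrt N$. In both cases, apply Cauchy–Schwarz to the product. ∎

**Proof of Proposition 1.** Let $d_t=Y_t-Y_t(0)$, and define $d^\phi$ and $\varepsilon^\phi$ in the same way as $Y^\phi$. Then $Y^\phi$ is an additive array plus $\varepsilon^\phi+d^\phi$. The array $d^\phi$ vanishes on usable cells, and on $\mathcal E$ we have $w_{it}=\Psi_t$ on all other cells. By the recursion for $\Psi_t$,

$$\Lambda_w(d^\phi)=\sum_t\Psi_t\mathbf 1'd^\phi_t=\sum_t\mathbf 1'd_t=|\mathcal M|\tau .$$

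Hence, on $\mathcal E$ and for every $\phi$,

$$\tilde\tau(\phi)-\tau=\Lambda_w(\varepsilon^\phi)/|\mathcal M| . \tag{A1}$$

At $\phi^0$ we have $\varepsilon^\phi=\eta$, and $w_t$ is $\mathcal F_{t-1}$-measurable. Lemma 1(b) with $g_t=\Psi_tb_t$ gives $\|x_t\|_E\le C\sqrt N/\gamma$, so $\|w_t\|_E\le C\sqrt N$. Apply Lemma 2 and $|\mathcal M|\ge\kappa NT$. ∎

**Proof of Proposition 2.**

*The rate of $\hat\phi$.* Let $E_t=(\varepsilon_{t-1},\dots,\varepsilon_{t-p})$ and $e_t=Q(A_t-\alpha\mathbf 1_p')$. Then

$$e_0=QE_1,\qquad V_t=\Pi_t(E_t-e_{t-1}),\qquad e_t=e_{t-1}+\gamma V_t .$$

Lemma 1(b), applied to the columns with $g_t=\gamma\Pi_tE_t$, gives $\|e_t\|_E\le C\sigma\sqrt N$. Since $\sum_tV_t=(e_T-e_0)/\gamma$, Lemma 2 applies to each column of $V$. It yields $\Lambda_V(\eta)=O_P(NTr)$.

The estimating equation is $J(\hat\phi-\phi^0)=\Lambda_V(\eta)$, where $J=\Lambda_V(E)$. For a unit vector $v\in\mathbb R^p$, expanding $\|e_tv\|^2-\|e_{t-1}v\|^2$ and summing gives

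$$v'Jv=\Big(1-\frac\gamma2\Big)\sum_t\|V_tv\|^2+\frac{\|e_Tv\|^2-\|e_0v\|^2}{2\gamma}-\frac{v'(e_T-e_0)'\hat\alpha(E)v}{\gamma}.$$

The last two terms are $O_P(NL)=o_P(NT)$, uniformly in $v$. The rank condition therefore gives $\|J^{-1}\|=O_P(1/(NT))$, and $\hat\phi-\phi^0=O_P(r)$.

*The plug-in step.* Let $w^{(k)}$ be the weights (1) with $\Psi_t$ replaced by $1\{t\le T-k\}$. By linearity, $w=\sum_k\psi_k(\phi)w^{(k)}$. By Lemma 1(b), each $w^{(k)}$ satisfies the conditions of Lemma 2 with $K=C$. On $\mathcal E$, equation (A1) gives, for all $\phi\in\mathcal U$ simultaneously,

$$|\tilde\tau(\phi)-\tau|\le\frac C{NT}\sum_k\varrho^k\Big\{|\Lambda_{w^{(k)}}(\eta)|+\|\phi-\phi^0\|\sum_j|\Lambda_{w^{(k)}}(\varepsilon_{\cdot-j})|\Big\}.$$

By Lemma 2, this is $O_P(r)+\|\phi-\phi^0\|\,O_P(1)$. Since $r\to0$, we may substitute $\hat\phi$.

*The Gaussian rank condition.* Fix $t>p$ and a unit vector $v$, and condition on $\mathcal F_{t-p-1}$, which determines $e_{t-p}$. In the recursion, freeze $S_{t-p+1},\dots,S_t$ at one of their at most $2^{pN}$ values with $n_t\ge\kappa N$. The resulting vector $y=(E_t-e_{t-1})v$ is a constant plus $\sum_{j=1}^pB_j\eta_{t-j}$, where the matrices $B_j$ are nonrandom and

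$$\|B_j-u_jI\|\le\sum_{k<j}|u_k|,\qquad u_j=\sum_{k\le j}v_k\psi_{j-k}(\phi^0).$$

The quantity $\max_j(|u_j|-\sum_{k<j}|u_k|)$ is positive, as the first nonzero $u_j$ shows. It is continuous in $v$, and hence bounded below on the sphere. So $y$ is Gaussian with covariance at least $cI$.

The rank of $\Pi_t$ is at least $\kappa N/2$ for large $N$. The chi-squared lower tail then gives $\Pr(\|\Pi_ty\|^2\le\zeta N)\le4^{-pN}$ for a small fixed $\zeta>0$.

Take a union bound over the frozen values and over a $1/N$-net of the sphere with at most $(3N)^p$ points. The probability that $n_t\ge\kappa N$ and $\|V_tv\|^2\le\zeta N$ for some net point is at most $(3N)^p2^{-pN}$, which tends to zero. By Markov's inequality applied to the number of such periods, $\sum_t\|V_tv\|^2\ge\zeta NT/2$ on the whole net with probability tending to one. Since $\sum_t\|V_t\|^2=O_P(NT)$, passing from the net to the sphere costs $o_P(NT)$. ∎

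**Proof of Proposition 3.** Assumption 3 and stationarity give $\mathbb E\Pi_t\succeq\kappa Q$. So there is $\lambda\perp\mathbf 1$ with $(\mathbb E\Pi_t)\lambda=\mathbb Eb_t$ and $\|\lambda\|^2\le CN$. The vectors $u_t=b_t-\Pi_t\lambda$ are functions of $D_t$ with mean zero and $\|u_t\|^2\le CN$. Because $\sum_k\rho_k$ is bounded, any $k$ consecutive terms satisfy $\|\sum_su_s\|_E\le C\sqrt{Nk}$.

Put $v_t=\gamma x_t-\lambda$. Then $w_t=u_t-\Pi_tv_{t-1}$ and

$$v_{t+k}=\Phi_{t+k,t}v_t+\gamma\sum_{s=t+1}^{t+k}\Phi_{t+k,s}u_s .$$

Consecutive matrices in the sum differ by at most $\gamma$ in norm. For $k\le1/\gamma$, summation by parts therefore bounds the $\|\cdot\|_E$ norm of the last term by $C\sqrt{\gamma N}$. For $k=L\lfloor1/(\gamma L)\rfloor$, Lemma 1(a) contracts the first term by a factor of at most $e^{-\kappa/16}$. Iterating gives $\|v_t\|_E\le C\sqrt N(e^{-c\gamma t}+\sqrt\gamma)$. Hence

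$$\mathbb E\|w-u\|^2\le CN(1/\gamma+\gamma T)=o(NT).$$

On $\mathcal E$, the FEct weights are $w^*_t=b_t-\Pi_tH^+\sum_sb_s=u_t-\Pi_tH^+\sum_su_s$. Thus

$$\|w^*-u\|^2\le\frac1{\kappa T}\Big\|\sum_su_s\Big\|^2=O_P(N).$$

Also $\|u\|^2\ge|\mathcal M|\ge\kappa NT$ on $\mathcal E$. It follows that $\|w\|/\|u\|$ and $\|w^*\|/\|u\|$ both tend to one in probability.

In (A1), the term $x_T'\hat\alpha(\varepsilon)$ is $O_P(N/(\gamma\sqrt T))=o_P(\sqrt{NT})$. The martingale $\sum_t(w_t-u_t)'\varepsilon_t$ is also $o_P(\sqrt{NT})$. So

$$|\mathcal M|(\tilde\tau-\tau)=\sum_tu_t'\varepsilon_t+o_P(\sqrt{NT}).$$

The conditional variances of the summands add to $\sigma^2\|u\|^2$. Since $\operatorname{Var}\|u\|^2\le CN^2T$, we have $\|u\|^2/\mathbb E\|u\|^2\to1$ in probability. The fourth moments of the summands add to $O(N^2T)=o(N^2T^2)$. A martingale array whose conditional variances add to $1+o_P(1)$ and whose fourth moments add to $o(1)$ is asymptotically standard normal (Hall and Heyde 1980, Corollary 3.1). This proves the claim. ∎

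### A.2. Bounds on Hidden Bias

**Proof of Proposition 4.** On $\mathcal E$, the contrast $\hat\tau-\tilde\tau(\phi^0)$ is linear in $Y$, with coefficients determined by $\mathbf D$. Both estimators return zero on additive arrays. On arrays supported on $\mathcal M$, both return the mean over $\mathcal M$. The contrast is therefore a linear combination of the $R_{it}$ with $(i,t)\in\mathcal O$, and it has conditional mean zero. Hence

$$\operatorname{Bias}=\mathbb E[\tilde\tau(\phi^0)-\tau\mid\mathbf D].$$

Part (a) follows from Jensen's inequality and Proposition 1.

For (b), use the weights $w_t=\Psi_tb_t$ for $t<T$ and $w_T=-\sum_{t<T}w_t$. Every cell in period $T$ is usable, so (A1) and the preceding argument still hold. Now $\sum_tw_t=0$, and $\Lambda_w(\eta)=\sum_tw_t'\eta_t$ is a martingale with second moment at most $C\sigma^2NT^2$. Divide by $|\mathcal M|\ge\kappa NT$. ∎

**Proof of Proposition 5.** We describe one unit and scale so that $\sigma=1$. Let $\varphi$ be the standard normal density, and put $a_t=h_t/(3\sqrt T)$.

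*Step 1: densities that do not depend on $\theta$.* Given numbers $y_1,\dots,y_T$, set $f_0=\varphi$ and

$$g_t(\beta)=\frac1{\mu_t}\min_{|s|\le1}f_{t-1}(\beta+sa_t),\qquad f_t(\beta)\propto g_t(\beta)\varphi(y_t-\beta),$$

where $\mu_t$ makes $g_t$ a density. We claim that, for all $y$,

$$\mu_t\ge1-h_t. \tag{A2}$$

Let $\bar y=(y_1+\dots+y_{t-1})/t$. By induction,

$$\log f_{t-1}(\beta)=-\tfrac t2(\beta-\bar y)^2+u(\beta),$$

where $u$ is Lipschitz with constant $K\le\sum_{j<t}ja_j\le\sqrt T/6$. Indeed, a shift by $sa_t$ translates $u$ and adds a linear term of slope at most $ta_t$. A minimum preserves a common Lipschitz bound, and the Gaussian factor only updates the quadratic.

Let $\nu^2=\int(\beta-\bar y)^2f_{t-1}$. Integration by parts gives $\int(\beta-\bar y)f'_{t-1}=-1$, so $t\nu^2\le1+K\nu$ and $t\nu\le\sqrt t+K$. Therefore

$$\int|f_{t-1}'|\le t\nu+K\le\tfrac43\sqrt T .$$

The minimum defining $g_t(\beta)$ is at least $f_{t-1}(\beta)-\int_{\beta-a_t}^{\beta+a_t}|f'_{t-1}|$. Integrating over $\beta$ gives $1-\mu_t\le\frac83a_t\sqrt T\le h_t$, which is (A2).

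*Step 2: the model.* Let $\alpha,\varepsilon_1,\dots,\varepsilon_T$ be independent standard normals. Set

$$\xi_t=-\theta\sum_{s\le t}a_s,\qquad\beta_t=\alpha+\xi_t,\qquad Y_t(0)=\beta_t+\varepsilon_t .$$

Compute $f_{t-1}$ and $g_t$ from the unit's observed outcomes before period $t$. Let $q_t=\Pr(G=t\mid D_1,\dots,D_{t-1},G\ge t)$ under the given law. The unit starts free. In period $t$, a free unit stays free with probability

$$(1-q_t)\,\frac{g_t(\beta_t)}{f_{t-1}(\beta_t+\theta a_t)} .$$

This is at most $(1-q_t)/\mu_t$, which is at most one by (A2).

If the unit stays free, draw $D_t$ from its given law conditional on the earlier path and $G>t$, and set $Y_t=Y_t(0)$. Otherwise set $G=t$ and treat the unit from then on. In each period $s\ge G$, draw its treated outcome from the convolution $g_s*\varphi$. All draws use fresh independent randomization.

Let $\mathcal F_t$ be generated by $\alpha$, the errors and outcome draws up to $t$, and the assignment draws up to $t+1$. Then $\varepsilon_{t+1}$ is independent of $\mathcal F_t$, so Assumptions 1–2 hold.

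*Step 3: the observed law.* Suppose that, given the observed past and $G\ge t$, the variable $\beta_{t-1}$ has density $f_{t-1}$. This is true at $t=1$. Then $\beta_t$ has density $f_{t-1}(\cdot+\theta a_t)$. The unit therefore stays free with probability $1-q_t$, and if it does, $\beta_t$ has density $g_t$. Consequently $Y_t$ has density $g_t*\varphi$, and $\beta_t$ given $Y_t$ has density $f_t$. This completes the induction.

Thus the transitions of treatment and lock-in status depend only on their own past, and they match the given law. The density of $Y_t$ depends only on earlier outcomes, whether or not the unit is locked in. The joint law factorizes: $Y$ is independent of $(D,G)$ and has density $\prod_t(g_t*\varphi)(y_t)$, which does not involve $\theta$.

Iterating the inequality $g_t\le f_{t-1}(\cdot+\theta a_t)/\mu_t$, and using $\prod_t\mu_t\ge1-\sum_th_t\ge1/2$, we obtain

$$\text{density of }Y\ \le\ 2\times\text{density of }Y(0). \tag{A3}$$

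So $Y$ has all moments. Its density is unchanged by $y\mapsto-y$, so its mean is zero. This proves (a) and (b).

The unit's total effect $\sum_t\{Y_t-Y_t(0)\}$ has mean $-\sum_t\xi_t=\theta\sum_ta_t(T-t+1)=\theta Bm$. Part (c) follows from the law of large numbers. ∎

**Proof of Proposition 6.** Scale so that $\sigma=1$.

*The event $\mathcal E$.* In both designs, the untreated first half gives $H\succeq(T/2)Q$. We also have $\Pr(S_{it}=1)\ge2\kappa$ and $m\ge2\kappa T$. For staggered adoption these are assumed. For switching, $\Pr(S_{it}=1)\ge2^{-p-1}$, and $m\ge T/16$ because $\Pr(D_{it}=1)\ge1/4$ for $t\ge T/2+\ell$. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le(T+1)e^{-cN}$. The upper bounds now follow from Propositions 1 and 4.

*The constructed models belong to the class.* If $p\ge1$, give the models of Proposition 5 initial outcomes of zero, taking $\xi_t=0$ and $\varepsilon_{it}=-\alpha_i$ for $t\le0$. Assumption 3 is immediate for staggered adoption.

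For switching, no unit locks in before the last $\ell$ periods. Until then, the paths are independent Markov chains that ignore the outcomes. For $t+1+\ell+p\le s\le t+L-\ell$, we therefore have

$$\Pr(S_{is}=1\mid\mathcal F_t)\ge\tfrac12(1-e^{-1})2^{-p}\ge2^{-p-2}.$$

There are at least $L/2$ such dates $s$, so Assumption 3 holds with $\kappa=2^{-2p-5}$.

*Part (a).* In the model with $\theta=1$, we have $\mathbb E[Y\mid\mathbf D]=0$. Feedback is therefore hidden, and $\mathbb E[\hat\tau\mid\mathbf D]=0$. By the law of large numbers, $\operatorname{Bias}\to-B$ in probability. Fatou's lemma and $B\ge cLT^{-3/2}$ give the lower bound.

*Part (b).* Let $F(y)=\sum_{t>T/2}y_t-\sum_{1\le t\le T/2}y_t$. Nobody is treated in the first half, so a unit's total effect equals $F(Y)-F(Y(0))$. The variable $F(Y(0))$ is Gaussian with variance $T$ and mean at most $\sqrt T/6$ in absolute value. By (A3), the total effect has second moment at most $CT$. Since $BT\le C\sqrt T$, Chebyshev's inequality gives

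$$\tau=\theta B+O_P\big((NT)^{-1/2}\big)$$

uniformly in $\theta$ and in the design.

Suppose first that $B\ge C_1(NT)^{-1/2}$ for a large constant $C_1$. Then $|\tau-\theta B|\le B/2$ with probability at least $3/4$ in each of the models $\theta=\pm1$. An estimator has the same law in both, and it is either nonnegative or nonpositive with probability at least $1/2$. In one of the two models, its error is therefore at least $B/2\ge cr$ with probability at least $1/4$.

Otherwise, $r\le C(NT)^{-1/2}$. Draw $\mathbf D$ independently of i.i.d. Gaussian errors, and set the fixed effects and all treated outcomes to zero. This model also belongs to the class. Given the data, $\tau$ is distributed as $\mathcal N(0,1/|\mathcal M|)$. Every estimator then errs by at least $(NT)^{-1/2}$ with probability at least $0.3$. ∎
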